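# A Short Proof of the Regret Bounds for Adaptive Market Making with Inventory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker earns the spread between her quotes and bears the risk of the position she accumulates. Xue, Du, and Xu (2025) state that she can keep this position bounded while incurring regret at most $c\sqrt{T\ln N}$ against the best of $N$ constrained strategies. Their main obstacle is comparing two strategies that reach an inventory limit at different times. This paper gives a short, self-contained proof that avoids the obstacle. The inventory of a hard-constraint strategy is the offset between two windows that the price drags along, and the required comparison follows at once. A single stability estimate then pays for both learning and rebalancing, and the resulting constants are smaller than the original ones. One correction is necessary. With the printed combination of an incremental multiplicative update and decreasing learning rates, the regret can be linear. The claimed bound holds, with the same rates, for the usual cumulative form of the update.

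## 1 Introduction

A market maker posts offers to buy and to sell an asset. Oscillating prices let her trade on both sides and collect the spread. A trend fills only one side and leaves her with a risky inventory. Stochastic control (Avellaneda and Stoikov 2008) and reinforcement learning (Spooner and Savani 2020) address this trade-off through a model of the market, whereas online learning seeks guarantees on every price path. Abernethy and Kale (2013) obtained such guarantees without inventory constraints. Xue, Du, and Xu (2025), abbreviated XDX below, extended them to *hard-constraint* strategies, which cap the inventory, and *soft-constraint* strategies, which shift their quotes against it.

The difficult step in XDX concerns the hard constraint. Without a cap, the inventory is determined by the position of the quoting window. With a cap, this relation breaks whenever the cap blocks a trade. XDX therefore record the blocked trades of two strategies, bound the difference of the cumulative totals from both sides, and combine the result with a nesting property of the windows. They then bound the regret of the learning algorithm and the movement of its weights as separate terms.

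We show that no record of blocked trades is needed. The result is as follows.

**Theorem 1. (Informal)** *For either class of $N$ constraint strategies, the adaptive strategies obey the inventory bounds of the class. Their regret is at most $3G\sqrt{T\ln N}$ with follow-the-perturbed-leader and at most $7G\sqrt{T\ln N}$ with multiplicative weights in cumulative form. Here $G\le c/5$, where $c$ is the constant of XDX (see Theorems 7 and 8).*

The corresponding bounds in XDX are $c\sqrt{T\ln N}$ and $2c\sqrt{T\ln N}$.

### 1.1 Contributions

i) We give an exact formula for the hard-constraint inventory (Lemma 2). It holds whether or not the cap has been reached, and it shows directly that the inventory is Lipschitz in the window size. This replaces Lemmas 2–4 of XDX.

ii) We derive all four regret bounds from one inequality (Lemma 6). No lemma of XDX and no regret theorem is assumed. The only outside facts are elementary properties of exponential and Gumbel variables, stated in Section 4.1.

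iii) Theorems 11 and 13 of XDX are proved as stated, with smaller constants. Their Theorems 10 and 12 are false for the update rule as printed (Proposition 9). We prove the claimed bounds under each of two repairs: keeping the learning rates and using the cumulative update, or keeping the printed update and fixing the rate.

### 1.2 Related Literature

The trading framework comes from Chakraborty and Kearns (2011) and Abernethy and Kale (2013). The latter introduced the window strategies and the rebalanced mixture, and we follow their accounting of its cost. The closest work is XDX, and we know of no other proof of its bounds. Our comparisons refer to the lemmas and proof sketch in the conference version, as we have not consulted the extended version. Recent work on no-regret market making treats different models, involving private valuations (Cesa-Bianchi et al. 2024), stochastic valuations with inventory constraints (Maran, Restelli, and Stradi 2026), or persistent orders (Cesa-Bianchi et al. 2026).

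A window dragged by a signal is known in the theory of hysteresis as a *play operator* (Krasnosel'skii and Pokrovskii 1989; Brokate and Sprekels 1996). Its monotonicity is classical, and Lemma 2 is a relative of the classical rule for composing two such operators. Our contribution is to recognize this structure in the capped order book.

The learning tools are standard. The look-ahead and stability arguments are due to Kalai and Vempala (2005), and Hutter and Poland (2005) extended them to varying rates. It is well known that stability also controls switching costs (see Altschuler and Talwar 2018), and that multiplicative weights (Littlestone and Warmuth 1994) is a perturbed leader with Gumbel noise (see Abernethy, Lee, and Tewari 2015). Orabona and Pál (2018) showed that incremental updates with decreasing rates can have linear regret; see also Fang et al. (2020). Proposition 9 realizes their phenomenon on a price path.

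## 2 The Model

### 2.1 The Market Trading Framework

The prices $P_0,\dots,P_T$ lie in $\mathbb P=\{\delta,2\delta,\dots,M\}$. The increments $\Delta_t=P_t-P_{t-1}$ satisfy $|\Delta_t|\le\nabla$, where $\nabla$ is a multiple of the tick $\delta$. The path is otherwise arbitrary.

Limit orders are posted at prices in $\mathbb P$ at the end of period $t-1$. In period $t$, bids at prices $p\ge P_t$ and asks at prices $p\le P_t$ are filled at $p$, and the other orders expire. Market orders are filled at $P_t$.

A strategy has inventory $H_t$, cash $C_t$, and value $V_t=H_tP_t+C_t$, all initially zero. A share traded by a limit order at $p$ lowers the value by $|p-P_t|$, while a market order leaves the value unchanged. The gain in period $t$ is therefore

$$g_t:=V_t-V_{t-1}=\Delta_tH_{t-1}-L_t,\tag{1}$$

where $L_t\ge0$ is the sum of $|p-P_t|$ over the filled limit orders, weighted by size.

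### 2.2 Reference Strategies

Fix a set $\mathbb B\subseteq\{\delta,2\delta,\dots,\nabla\}$ of $N$ window sizes, with extremes $b^{\min}$ and $b^{\max}$. We assume $N\ge2$, since otherwise the regret is zero. Strategy $S(b)$ maintains a window $[a_t,a_t+b]$. It posts one-share bids at ticks below the window and one-share asks at ticks above it, omitting prices outside $\mathbb P$. We write $a_t(b)$, $H_t(b)$, and so on when the dependence on $b$ matters.

**Hard-Constraint Strategies.** The window starts at $a_0=P_0$ and moves as little as possible to contain the price:

$$a_t=\min\{P_t,\ \max\{a_{t-1},\,P_t-b\}\}.$$

Bids occupy the $R-H_t$ ticks just below the window, and asks occupy the $R+H_t$ ticks just above it. Hence $|H_t|\le R$ for all $t$. The cap $R$ is a nonnegative integer or $\infty$. (A fractional cap yields the same orders as its integer part.)

**Soft-Constraint Strategies.** As in XDX, fix $0<\gamma\le\delta$. Let $\rho_t$ be $\gamma H_t$ rounded away from zero to a multiple of $\delta$, and set $a_t=P_t-b-\rho_t$. Orders occupy all ticks outside the window.

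### 2.3 The Regret of Adaptive Strategies

An adaptive strategy with final value $V_T^{\mathcal A}$ has regret

$$reg(\mathrm{AS})=\max_{b\in\mathbb B}V_T(b)-V_T^{\mathcal A}.$$

The bounds involve the following constants.

| Class | $H^\star$ | $L^\star$ |
|---|---|---|
| Hard | $(b^{\max}-b^{\min})/\delta$ | $\min(2R\nabla,\ \nabla^2/\delta)$ |
| Soft | $(2\nabla-b^{\min})/\gamma$ | $(2\nabla-b^{\min})^2/\gamma$ |

Put $G=\nabla H^\star+L^\star$ and $c=5G+4\nabla H^\star$. These are exactly the constants $G^h,c^h$ of XDX for the hard class and $G^s,c^s$ for the soft class.

## 3 The Bounds of Gains

Regard $H_t$, $L_t$, and $g_t$ as vectors indexed by $\mathbb B$, and write $\operatorname{osc}(x)=\max_bx(b)-\min_bx(b)$. This section proves, for both classes and all $t$, that

$$\operatorname{osc}(H_t)\le H^\star\quad\text{and}\quad 0\le L_t(b)\le L^\star.\tag{2}$$

By (1), it follows that $\operatorname{osc}(g_t)\le G$.

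The bound on $L_t$ rests on one observation. The orders of $S(b)$ filled in period $t$ lie on distinct ticks between its previous window and $P_t$. If $k$ orders are filled and $P_t$ is within distance $d$ of that window, then

$$k\le d/\delta\quad\text{and}\quad L_t(b)\le kd.\tag{3}$$

### 3.1 Hard-Constraint Strategies

For $r\in[0,\infty]$, define $x_0^r(b)=P_0$ and

$$x_t^r(b)=\min\{P_t+r,\ \max\{x_{t-1}^r(b),\ P_t-b-r\}\}.\tag{4}$$

In words, the interval $[x_t^r-r,\ x_t^r+b+r]$ moves as little as possible to contain the price. The case $r=0$ is the quoting window, so $x_t^0=a_t$. The next lemma says that the outer ends of the order book obey the same rule.

**Lemma 2.** *Every hard-constraint strategy satisfies, for all $t$,*

$$\delta H_t(b)=x_t^{\delta R}(b)-x_t^0(b).$$

*Proof.* Put $r=\delta R$ and $y_t=a_t+\delta H_t$. Since $y_0=P_0$, it suffices to show that $y_t$ obeys (4). The orders standing in period $t$ occupy the ticks of the *outer window* $[y_{t-1}-r,\ y_{t-1}+b+r]$ that lie outside its subinterval $[a_{t-1},a_{t-1}+b]$.

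- If $P_t$ is in the outer window, then $a$ falls one tick for each share bought and rises one tick for each share sold. Thus $y_t=y_{t-1}$.
- If $P_t$ is below it, then all $R-H_{t-1}$ bids are filled. Thus $H_t=R$, $a_t=P_t$, and $y_t=P_t+r$.
- If $P_t$ is above it, then all $R+H_{t-1}$ asks are filled. Thus $H_t=-R$, $a_t=P_t-b$, and $y_t=P_t-b-r$.

These are the three cases of (4). Every tick counted lies between $P_{t-1}$ and $P_t$, so the boundary of $\mathbb P$ plays no role. $\square$

**Lemma 3.** *The hard-constraint strategies satisfy (2).*

*Proof.* The nonincreasing $1$-Lipschitz functions of $b$ are closed under maxima and minima. By (4) and induction, every $x_t^r$ is such a function. So raising $b$ by $\theta$ lowers each of $x_t^{\delta R}(b)$ and $x_t^0(b)$ by an amount in $[0,\theta]$, and changes their difference by at most $\theta$. Lemma 2 gives $\operatorname{osc}(H_t)\le H^\star$.

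The previous window contains $P_{t-1}$, so (3) applies with $d=\nabla$. Since also $k\le2R$, we get $L_t(b)\le L^\star$. $\square$

**Why does the cap cause no extra work?** A blocked trade is simply a move of the outer window, so (4) already accounts for it. XDX illustrate the difficulty with $P_0=1$, $b=\delta=0.5$, and $R=2$. The table below applies Lemma 2 to their example.

| $t$ | $P_t$ | $x_t^0$ | $x_t^{\delta R}$ | $H_t=(x_t^{\delta R}-x_t^0)/\delta$ |
|---|---|---|---|---|
| 1 | 2 | 1.5 | 1 | −1 |
| 2 | 3 | 2.5 | 1.5 | −2 |
| 3 | 4 | 3.5 | 2.5 | −2 |

### 3.2 Soft-Constraint Strategies

The inventory range below is the one stated in Lemma 6 of XDX. We include a proof.

**Lemma 4.** *The soft-constraint strategies satisfy $-\nabla/\gamma\le H_t(b)\le(\nabla-b)/\gamma$ for all $t$, and they satisfy (2).*

*Proof.* The range contains $H_0=0$. Suppose it contains $H=H_{t-1}$, and write $\rho=\rho_{t-1}$. Since $H$ is an integer and $\gamma\le\delta$, the number $\rho$ lies between $\gamma H$ and $\delta H$. Hence $H-\rho/\delta$ lies between $0$ and $(1-\gamma/\delta)H$.

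The price $P_t$ is at most $\nabla-b-\rho$ below the previous window and at most $\nabla+\rho$ above it. If the strategy buys, (3) gives

$$H\le H_t\le H-\frac\rho\delta+\frac{\nabla-b}\delta\le\Big(1-\frac\gamma\delta\Big)\frac{\nabla-b}\gamma+\frac{\nabla-b}\delta=\frac{\nabla-b}\gamma.$$

If it sells, then likewise $H\ge H_t\ge H-\rho/\delta-\nabla/\delta\ge-\nabla/\gamma$. This proves the range, and with it $\operatorname{osc}(H_t)\le H^\star$.

Both endpoints in $-\nabla\le\gamma H\le\nabla-b$ are multiples of $\delta$, so $-\nabla\le\rho\le\nabla-b$. Thus (3) applies with $d=2\nabla-b$, and $L_t(b)\le(2\nabla-b)^2/\delta\le L^\star$. $\square$

## 4 The Regret Bounds of Adaptive Strategies

The rest of the regret analysis uses only (1) and (2), so it covers both classes at once.

### 4.1 The Adaptive Strategies

We use Algorithm 3 of XDX. Before period $t$, it chooses a probability vector $w_t$ on $\mathbb B$, with $w_0=w_1$ uniform. It executes the orders of each $S(b)$ scaled by $w_t(b)$, and then buys $\langle w_t-w_{t-1},H_{t-1}\rangle$ shares by a market order. By induction its inventory is $\langle w_t,H_t\rangle$, which obeys the inventory bounds of the class. By (1), its gain is

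$$V_t^{\mathcal A}-V_{t-1}^{\mathcal A}=\Delta_t\langle w_{t-1},H_{t-1}\rangle-\langle w_t,L_t\rangle.\tag{5}$$

Given rates $\eta_0=\eta_1\ge\eta_2\ge\dots>0$ and i.i.d. variables $Z(b)$, set

$$I_t=\arg\max_b\,\{V_t(b)+Z(b)/\eta_t\},\qquad w_{t+1}(b)=\Pr[I_t=b].$$

The weights are deterministic functions of the prices seen so far. The two algorithms correspond to two noise distributions.

- **ASFPL** uses a constant rate $\eta$ and exponential noise of mean $1$. The maximum of $N$ such variables has mean $1+\frac12+\dots+\frac1N\le1+\ln N$.
- **ASMW** uses Gumbel noise, with $\Pr[Z\le z]=\exp(-e^{-z})$. The maximum of $N$ such variables is distributed as $Z+\ln N$. By the logit formula (McFadden 1974), the weights are

$$w_{t+1}(b)\propto e^{\eta_tV_t(b)}.\tag{6}$$

We call (6) the *cumulative* update. XDX print the *incremental* update

$$w_{t+1}(b)\propto w_t(b)\,e^{\eta_tg_t(b)}.\tag{7}$$

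The two coincide when the rate is constant. Section 5 shows that (7) fails with the decreasing rates of XDX.

### 4.2 The Regret Bounds

Define $\varepsilon_t=\eta_tG+(1-\eta_t/\eta_{t-1})\ln N$.

**Lemma 5.** *For both algorithms, $w_{t+1}(b)\ge(1-\varepsilon_t)w_t(b)$ for all $b$ and all $t\ge1$.*

*Proof.* We prove the inequality with the larger factor $e^{-\varepsilon_t}$.

For ASFPL, condition on all $Z(b')$ with $b'\ne b$. Up to null events, $I_t=b$ exactly when $Z(b)$ exceeds

$$\theta_t=\max_{b'\ne b}\{Z(b')+\eta(V_t(b')-V_t(b))\}.$$

Since $\operatorname{osc}(g_t)\le G$, we have $\theta_t\le\theta_{t-1}+\eta G$. An exponential variable satisfies $\Pr[Z>\theta+\eta G]\ge e^{-\eta G}\Pr[Z>\theta]$ for every real $\theta$. Averaging over the conditioning gives the claim.

For ASMW, put $\lambda=\eta_t/\eta_{t-1}\le1$. Then $w_t(b)^\lambda\ge w_t(b)$, and $\sum_{b'}w_t(b')^\lambda\le N^{1-\lambda}$ by concavity. By (6),

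$$w_{t+1}(b)=\frac{w_t(b)^\lambda e^{\eta_tg_t(b)}}{\sum_{b'}w_t(b')^\lambda e^{\eta_tg_t(b')}}\ge\frac{w_t(b)}{e^{\eta_tG}N^{1-\lambda}}=e^{-\varepsilon_t}w_t(b).\qquad\square$$

**Lemma 6.** *For both algorithms,*

$$reg(\mathrm{AS})\le\frac{\ln N}{\eta_T}+2G\sum_{t=1}^T\varepsilon_t.$$

*Proof.* We compare both the best reference strategy and the adaptive strategy with the look-ahead total $U=\sum_{t=1}^T\langle w_{t+1},g_t\rangle$.

Center the noise at mean zero, which changes no $I_t$. Then $Z^{\max}=\max_bZ(b)$ has mean at most $\ln N$. Let $\Phi_t=\max_b\{V_t(b)+Z(b)/\eta_t\}$. Using $I_t$ as a candidate in the maximum defining $\Phi_{t-1}$ gives

$$\Phi_t-\Phi_{t-1}\le g_t(I_t)+\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)Z^{\max}.$$

Sum over $t$, use $\Phi_0=Z^{\max}/\eta_0$, and take expectations to obtain

$$\max_bV_T(b)\le\mathbb E\,\Phi_T\le U+\frac{\ln N}{\eta_T}.$$

Next, the gain (5) equals $\langle w_t,g_t\rangle-\Delta_t\langle w_t-w_{t-1},H_{t-1}\rangle$. Since $H_0=0$, setting $\Delta_{T+1}=0$ and shifting an index gives

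$$U-V_T^{\mathcal A}=\sum_{t=1}^T\langle w_{t+1}-w_t,\ g_t+\Delta_{t+1}H_t\rangle.$$

By Lemma 5, $w_{t+1}-w_t=\varepsilon_t(q_t-w_t)$ for some probability vector $q_t$. The $t$-th term is therefore at most

$$\varepsilon_t\operatorname{osc}(g_t+\Delta_{t+1}H_t)\le\varepsilon_t(G+\nabla H^\star)\le2G\varepsilon_t.\qquad\square$$

**Theorem 7.** *Let $\eta_t=\frac1G\min\{\sqrt{(\ln N)/t},\frac12\}$. On either class, ASMW with update (6) satisfies*

$$reg(\mathrm{AS})\le7G\sqrt{T\ln N}\le2c\sqrt{T\ln N}.$$

*If the rate is instead held at $\eta_T$ throughout, so that (6) and (7) coincide, the regret is at most $3G\sqrt{T\ln N}$.*

*Proof.* By (1), (2), and (5), the adaptive strategy loses at most $G$ per period relative to any $S(b)$. If $T\le4\ln N$, the regret is thus at most $GT\le2G\sqrt{T\ln N}$.

Suppose $T>4\ln N$, so that $(\ln N)/\eta_T=G\sqrt{T\ln N}$. For $t\le4\ln N$ we have $\eta_t=\eta_{t-1}$. For larger $t$ we have $\eta_t/\eta_{t-1}\ge\sqrt{1-1/t}\ge1-1/t$, so the second term of $\varepsilon_t$ is at most $(\ln N)/t\le\frac12\sqrt{(\ln N)/t}$. In both cases $\varepsilon_t\le\frac32\sqrt{(\ln N)/t}$, and hence $\sum_t\varepsilon_t\le3\sqrt{T\ln N}$. With the constant rate, $\sum_t\varepsilon_t=\sqrt{T\ln N}$. Lemma 6 gives both claims. $\square$

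**Theorem 8.** *Let $\eta=\frac1G\sqrt{(\ln N)/T}$. On either class, ASFPL satisfies*

$$reg(\mathrm{AS})\le3G\sqrt{T\ln N}\le c\sqrt{T\ln N}.$$

*Proof.* Apply Lemma 6 with $\varepsilon_t=\sqrt{(\ln N)/T}$. $\square$

## 5 A Counterexample for the Incremental Update

The proof of Theorem 1 is complete. The next result, proved in the appendix, shows that Theorems 10 and 12 of XDX do need the correction made in Theorem 7.

**Proposition 9.** *Let $\delta=1$, $\nabla=8$, $M=20$, and $\mathbb B=\{1,2\}$. Take the hard class with $R=7$ or the soft class with $\gamma=1$. For each $T$ divisible by $4$, there is a price path on which update (7), with the decreasing rates of Theorem 7, has regret at least $T/4-O(1)$.*

The reason is that (7) counts early gains more heavily than late ones. A strategy that leads during the first half keeps almost all the weight even after it has been overtaken.

## 6 Conclusions

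A capped order book consists of an inner and an outer window, both dragged by the price, and its inventory is their offset. This description makes the capped inventories as easy to compare as the uncapped ones. One stability estimate then yields the regret bounds for both classes and both algorithms. Because (4) is monotone in each of its two boundaries, the same description may help with a question raised by XDX, that of learning the bid and ask offsets separately.

## Appendix: Proof of Proposition 9

A *cycle of amplitude $A$* is the two-period price movement $10\to10+A\to10$. Suppose that a strategy sells $k$ shares on the rise and buys $k$ on the fall. The sales occupy consecutive ticks ending at $10+A$, and the purchases occupy consecutive ticks starting at $10$. The gain over the cycle is then $k(A-k+1)$.

For the hard class, use $T/4$ cycles of amplitude $2$ followed by $T/4$ cycles of amplitude $8$. Each cycle begins and ends with $a=10$ and $H=0$, and it has $k=A-b\le R$.

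For the soft class, use $T/4$ cycles of amplitude $1$ followed by $T/4$ cycles of amplitude $2$. Since $\gamma=\delta=1$, the inventory $H_t$ is the point of $[-\Delta_t-b,\,-\Delta_t]$ nearest to $H_{t-1}$. It therefore equals $-A$ after each rise and $A-b$ after each fall. Thus $k=2A-b$, except possibly in the first cycle of each half.

The resulting gains per cycle of $(S(1),S(2))$ are as follows.

| Class | First half | Second half |
|---|---|---|
| Hard | $(2,0)$ | $(14,18)$ |
| Soft | $(1,0)$ | $(0,2)$ |

Put $m=T/2$, and let $\alpha=1$ for the hard class and $\alpha=\frac12$ for the soft class. With error terms uniform in $t$ and $T$,

$$D_t:=V_t(1)-V_t(2)=\alpha\min\{t,\ 3m-2t\}+O(1).$$

For $s\ge3$ we have $\eta_s=\beta/\sqrt s$, where $\beta=\sqrt{\ln2}/G$. Under (7),

$$\ln\frac{w_{t+1}(1)}{w_{t+1}(2)}=\sum_{s=1}^t\eta_s(D_s-D_{s-1})=2\alpha\beta\min\{\sqrt t,\ 3\sqrt m-2\sqrt t\}+O(1).$$

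Here the bounded error in $D_s$ contributes $O(1)$ by summation by parts, because $\eta_s$ is nonincreasing.

Since $m\ge t/2$, the minimum is at least $(3/\sqrt2-2)\sqrt t$, and $3/\sqrt2-2>0$. So $w_t(2)$ decays exponentially in $\sqrt t$, and $\sum_{t\le T}w_t(2)=O(1)$.

By (1), (2), and (5), the gains of the adaptive strategy and of $S(1)$ in period $t$ differ by at most $G(w_{t-1}(2)+w_t(2))$. Hence $V_T^{\mathcal A}=V_T(1)+O(1)$, and

$$reg(\mathrm{AS})\ge V_T(2)-V_T^{\mathcal A}\ge-D_T-O(1)\ge T/4-O(1).\qquad\square$$
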